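# Exact machine unlearning from a subsample with minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on a large dataset may have to forget some records when only a small part of the remaining data is available. Xie, Zhang and Li found the minimax estimation rate for least squares in this setting, using an estimator whose law still depends on the deleted records. We determine the cost of removing this dependence exactly. For bounded data, we obtain the minimax risk up to absolute constants in the sample sizes, the dimension, the curvature and the size of the request.

Suppose the dimension is fixed, $N$ records remain, $n$ of them are sampled, and deletion shifts the fit by at most $\Delta$. The optimal error is then of order $N^{-1/2}+\Delta n^{-1/2}+n^{-1}$. The last term persists for arbitrarily small requests, so deleting a single record exactly at the accuracy of retraining takes order $\sqrt N$ remaining samples. The term disappears once a total variation error exponentially small in $n$ is allowed.

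## 1 Introduction

Training records are withdrawn for two kinds of reasons. They may be corrupted, in which case an accurate estimate for the remaining data is all that is needed. Or their owner may have a right to erasure, in which case the released model should carry no information about them. Retraining meets both needs, but it uses the whole remaining dataset.

Xie, Zhang and Li (2026) study a setting with much less access. The unlearner receives the pre-trained least squares estimator, the forget data, and a random subsample of the remaining data. Their unlearning least squares (ULS) estimator is minimax optimal for estimation. Its extra error is proportional to the influence of the forget data, so small requests need very few remaining samples. That analysis concerns the first need only, and the law of ULS changes with the forget data.

The second need is harder to meet in this setting. Refitting on the subsample is exact, but it gives up the accuracy of the pre-trained model. Using the pre-trained model requires cancelling the effect of the forget data, which involves an inverse Gram matrix that the subsample only estimates. This paper asks: if the output law must be exactly free of the forget data, how much of the accuracy of the pre-trained model can be kept?

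### 1.1 Related work

Distributional definitions of unlearning appear in Ginart et al. (2019), Guo et al. (2020) and Sekhari et al. (2021). Exact methods typically store sufficient statistics (Cao and Yang, 2015), or modify training and sometimes recompute on the remaining data (Ullah et al., 2021). Van Waerebeke et al. (2026) use forget gradients for variance reduction in approximate unlearning. With full data access, Regehr et al. (2026) show that exact retraining is statistically optimal, up to a condition number, unless the unlearning guarantee is very weak.

A second line of work concerns limited access. Radić et al. (2026) prove lower bounds when no remaining data are available. Cheng et al. (2027) allow partial information, including a subset of the remaining data, and show that deterministic retraining cannot always be reproduced. Our lower bound allows an arbitrary randomized reference. We are not aware of an earlier minimax rate for exact unlearning from a subsample.

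Several of our tools come from other areas.

- The output law of a fixed-sample procedure is a polynomial in the sampling distribution. This fact and the search for nonnegative unbiased estimators are familiar in exact simulation (Keane and O'Brien, 1994; Jacob and Thiery, 2015; Cui and Liu, 2025).
- Degree bounds and dimension counting are used for quantum queries (Beals et al., 2001; Farhi et al., 1999), where the rate $1/n$ also occurs (Brassard et al., 2002). Expanding along lines through a point follows Bochnak and Siciak (1971).
- Our estimator uses determinants to clear inverses (Dereziński and Warmuth, 2017), complex noise to represent unbiased estimators (Stefanski, 1989), and Jackson kernels on spheres (Newman and Shapiro, 1964).

### 1.2 Our contributions

Let $p$ be the dimension, $\lambda$ the scale of the covariance eigenvalues, and $m=\lambda n$. Let $\mathcal R(\gamma)$ be the minimax mean squared error when changing the forget data may change the output law by at most $\gamma$ in total variation. Under the conditions stated below, we prove
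$$
\mathcal R(\gamma)\asymp \frac{p}{\lambda N}+
\begin{cases}
\Delta^2/m, & \gamma=1,\\[2pt]
p\Delta^2/m, & e^{-cm}\le\gamma\le 1/10,\\[2pt]
p\Delta^2/m+p^2/m^2, & \gamma=0.
\end{cases}\tag{1}
$$
The first line is the bounded-data counterpart of the rate of Xie et al. (2026). The third line is our main result.

For the lower bound, we show that exactness forces the output law on a hard family to be a polynomial in the retrained estimate, although the procedure may depend on the pre-trained model arbitrarily. For the upper bound, we construct a polynomial law of optimal accuracy and sample from it exactly with $n$ records.

### 1.3 Organization and notation

Section 2 states the problem and explains the main idea. Section 3 gives the estimator, the matching bounds and a comparison with weaker guarantees. Section 4 discusses limitations. All proofs are in the supplement.

We write $\|\cdot\|$ for Euclidean and operator norms, also over $\mathbb C$, and $\|\nu\|_1$ for the total variation norm of a measure. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\lesssim$ and $\asymp$ hide only such constants.

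## 2 Problem set-up and exact unlearning

Section 2.1 defines the procedures and their risk. Section 2.2 explains informally where the rate $1/n$ comes from.

### 2.1 Problem statement

Records lie in $\mathcal Z=\{(x,y)\in\mathbb R^p\times\mathbb R:\|x\|\le1,\ |y|\le1\}$. The remaining data $\mathcal D_r$ have $N$ records and the forget data $\mathcal D_f$ have $N_f$ records. Let $\hat\theta_p$ be the least squares estimator on their union. Put
$$
\widehat\Sigma_r=\frac1N\sum_{\mathcal D_r}xx^\top,\qquad 
\widehat M_r=\frac1N\sum_{\mathcal D_r}xy,\qquad 
\beta=\frac1{\lambda N}\sum_{\mathcal D_f}x(y-x^\top\hat\theta_p).
$$
The normal equations read $\widehat\Sigma_r\hat\theta_p-\widehat M_r=\lambda\beta$. Hence the retrained estimate is
$$
\theta^{\rm rtr}=\hat\theta_p-\widehat S^{-1}\beta,\qquad \widehat S=\widehat\Sigma_r/\lambda. \tag{2}
$$

A *procedure* is a randomized function of $\hat\theta_p$, $\mathcal D_f$ and $n$ records drawn uniformly without replacement from $\mathcal D_r$. It knows $N$, $\lambda$ and the budget $\Delta$ defined next.

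**Condition 1 (Admissible pairs).** The pair $(\mathcal D_r,\mathcal D_f)$ satisfies
$$
\tfrac12\lambda I\preceq\widehat\Sigma_r\preceq3\lambda I,\qquad\|\hat\theta_p\|\le2,\qquad\|\beta\|\le\Delta.
$$

By (2), $\Delta$ bounds the shift caused by deletion up to a factor of two. It corresponds to $\omega_f\delta$ in Xie et al. (2026). When $\Delta=3N_f/(\lambda N)$, the last inequality follows from the second, so worst-case requests of $N_f$ records are covered.

**Condition 2 (Parameter range).** For a large absolute constant $C_0$,
$$
\lambda\le\frac1{8p},\qquad m=\lambda n\ge C_0p,\qquad 0<\Delta\le\min\Big\{1,\frac{3N_f}{\lambda N}\Big\}.
$$

The first inequality costs only a constant factor, because $\|x\|\le1$ forces $\lambda\lesssim 1/p$.

Given a pair $(\mathcal D_r,\mathcal D_f)$, the *output law* is taken over the subsample and the internal randomness. A procedure has *tolerance* $\gamma$ if any two admissible pairs with the same $\mathcal D_r$ have output laws within total variation distance $\gamma$. It is *exact* if $\gamma=0$. Equivalently, an exact procedure reproduces the law of some randomized algorithm run on $\mathcal D_r$ alone.

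Let $\mathcal P$ consist of the distributions on $\mathcal Z$ with $\lambda I\preceq\mathbb E[xx^\top]\preceq2\lambda I$ whose least squares parameter satisfies $\|\theta_r\|\le1$. Define
$$
\mathcal R(\gamma)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E_{\mathcal D_r\sim P^N}\ \sup_{\mathcal D_f}\ \mathbb E\big[\|\hat\theta-\theta_r\|^2\mid\mathcal D_r,\mathcal D_f\big].
$$
The infimum is over procedures of tolerance $\gamma$. The inner supremum is over admissible requests, and is zero if there are none.

### 2.2 Rationale for our proposal

Take $p=1$. The input $(\hat\theta_p,\mathcal D_f)$ says that the point $(\widehat\Sigma_r,\widehat M_r)$ lies on a known line. Along that line the procedure sees only $n$ samples, so its output law is a polynomial of degree $n$.

Different requests give lines of different slopes through the same point. Exactness says that their polynomials agree where the lines cross. They therefore join into one polynomial on the plane, however small the angles are.

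A bounded polynomial of degree $n$ cannot resolve distances below order $1/n$, which suggests the lower bound. Some nonnegative polynomials, such as Jackson kernels, do reach this resolution. They cannot be sampled from $n$ observations alone, since those resolve only $n^{-1/2}$. We will show that knowing the line makes sampling possible.

## 3 Exact machine unlearning under squared loss

Section 3.1 constructs the estimator and Section 3.2 bounds its error. Section 3.3 gives the lower bound, and Section 3.4 compares exact unlearning with weaker requirements.

### 3.1 Proposed estimate

Set
$$
J=\lfloor c_Jm\rfloor,\quad L=C_LJ,\quad k=\lfloor c_kJ\rfloor,\quad R=C_R\Delta,\quad \rho=2+2C_R,\quad \eta=5e^{-J/50}.
$$
Here $C_L,C_R$ are large absolute integers. The small constants $c_J,c_k$ are chosen after them, and $C_0$ is chosen last.

We may assume that the sampled covariates $x_1,\dots,x_n$ are independent draws from $\mathcal D_r$. To arrange this, draw $n$ independent indices from $\{1,\dots,N\}$ and assign the next record of the subsample to each new index. Put $X_i=x_ix_i^\top/m$, so that $\|X_i\|\le1/m$ and $\mathbb E\sum_iX_i=\widehat S$.

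**Clearing the inverse.** Define
$$
Q(s)=\Big(\frac s{10}\Big)^{2J}\sum_{j=0}^{L-2J}\binom{2J+j-1}{j}\Big(1-\frac s{10}\Big)^j,\qquad q(S)=\det Q(S).
$$
The function $q$ is close to one on well-conditioned matrices and is divisible by $(\det S)^{2J}$. Write $\theta(S)=\hat\theta_p-S^{-1}\beta$. For every polynomial $f$ on $\mathbb C^p$ of degree at most $2J$, the function
$$
f^\#(S)=q(S)f(\theta(S))
$$
is a polynomial in $S$.

**An unbiased functional.** Let $\alpha_i$ be independent fair bits and $n'=\sum_i(1-\alpha_i)$. Given the bits, let $\Gamma\sim{\rm Gamma}(n'+1,1)$ and $V=n/(2\Gamma)$. Independently, let $w_i=2e^{\mathrm i\phi_i}$, where the $\phi_i$ are independent with density $(1+\cos\phi)/(2\pi)$. Then
$$
\mathbb Ew_i=1,\qquad \mathbb Ew_i^j=0\quad(j\ge2). \tag{3}
$$
Put $A=2\sum_i\alpha_iX_i$ and $B_w=2\sum_i(1-\alpha_i)w_iX_i$. Let $\mathcal A$ be the event that $n'\ge n/4$ and $I/4\preceq A\preceq4I$. With the sample held fixed, define
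$$
\Lambda[f]=\mathbb E_{\alpha,\Gamma,w}\big[\mathbf 1_{\mathcal A}\,f^\#(VB_w)\big]. \tag{4}
$$
By conjugation symmetry, this is real whenever $f$ has real coefficients.

**A polynomial kernel.** Let $\mu$ be the uniform probability on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$. Write $u'$ for the first $p$ coordinates of $u\in\mathbb S^p$. With $l=\lfloor k/(p+1)\rfloor$, define the polynomial $\kappa$ by
$$
\kappa(\cos\phi)\propto\Big(\frac{\sin(l\phi/2)}{l\sin(\phi/2)}\Big)^{2p+2},\qquad\int\kappa(u_1)\,d\mu(u)=1.
$$
For $\|v\|\le\rho$, let $v^\pm=(v/\rho,\pm\sqrt{1-\|v\|^2/\rho^2})$ and
$$
K_0(u,v)=\tfrac12\{\kappa(u^\top v^+)+\kappa(u^\top v^-)\}.
$$
Odd powers of the square root cancel, so $K_0(u,\cdot)$ is a polynomial of degree at most $k$. Finally, let $Z\in\mathbb R^p$ have density $c_*(1-\|z\|^2/R^2)_+^J$, where $c_*$ is the normalizing factor, and put
$$
K(u,\theta)=\mathbb E K_0(u,\theta+Z).
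$$

> **Algorithm 1. Exact unlearning least squares**
>
> **Input:** $\hat\theta_p$, $\mathcal D_f$ and the sampled covariates.
>
> **Output:** $\hat\theta^{\rm ex}$.
>
> Form $h(u)=\{\Lambda[K(u,\cdot)]+\eta\}/(1+2\eta)$. Draw $u$ from the sub-probability measure $h\,d\mu$ and return $\rho u'$. With the remaining probability, return $0$.

As with ULS, the responses in the subsample are not used.

### 3.2 Convergence analysis for the proposed method

**Theorem 3.1.** *Assume Conditions 1 and 2. For every outcome of the subsample, $h\ge0$ and $\int h\,d\mu\le1$. The output law of Algorithm 1 depends only on $\mathcal D_r$, and*
$$
\mathbb E\big[\|\hat\theta^{\rm ex}-\theta^{\rm rtr}\|^2\mid\mathcal D_r,\mathcal D_f\big]\le C\Big(\frac{p\Delta^2}{m}+\frac{p^2}{m^2}\Big).
$$
*Consequently $\mathcal R(0)\lesssim p/(\lambda N)+p\Delta^2/m+p^2/m^2$.*

The two costs come from the two kernels. The noise $Z$ covers the sampling error in $\widehat S^{-1}\beta$, and $K_0$ makes the law polynomial. The main difficulty is the first assertion. It must hold even for very unlikely subsamples, because truncating $h$ would break exactness.

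### 3.3 Minimax optimality

**Theorem 3.2.** *Assume Condition 2 and $n\le\lambda N/8$. Then*
$$
\mathcal R(0)\ge c\Big(\frac p{\lambda N}+\frac{p\Delta^2}m+\frac{p^2}{m^2}\Big).
$$

The last term does not involve $\Delta$ or $N_f$. In the range of the theorem, exact unlearning attains the retraining risk $p/(\lambda N)$ up to a constant if and only if
$$
n\gtrsim\Delta^2N+\sqrt{pN/\lambda}. \tag{5}
$$
For fixed $p$ and $\lambda$, estimation alone requires only the first term. For worst-case requests, where $\Delta$ is of order $N_f/N$, the second term dominates whenever $N_f\ll N^{3/4}$.

### 3.4 Comparison to baseline methods

**Theorem 3.3.** *Assume Condition 2. There is an absolute constant $c>0$ such that*
$$
\mathcal R(1)\asymp\frac p{\lambda N}+\frac{\Delta^2}m,\qquad 
\mathcal R(\gamma)\asymp\frac p{\lambda N}+\frac{p\Delta^2}m\quad\text{for } e^{-cm}\le\gamma\le\frac1{10}.
$$

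A truncated ULS estimator attains the first rate. For $\lambda\asymp1/p$, multiplying the covariates by $\sqrt p$ gives the normalization of Xie et al. (2026). The rate then becomes $p/N+\Delta_1^2p/n$, where $\Delta_1=\Delta/\sqrt p$ is the shift in those units, in agreement with their result.

The second rate shows that tolerance $e^{-cm}$ costs no more than tolerance $1/10$. Thus the term $p^2/m^2$ is caused by exactness itself. Least squares on the subsample is also exact, with risk of order $p/m$. The unlearning cost of Algorithm 1 is smaller by a factor of order $\Delta^2+p/m$.

## 4 Discussion

We have determined how far unlearning from a pre-trained model and a subsample can be strengthened. For small requests in fixed dimension, the pre-trained model improves the error of exact unlearning from $n^{-1/2}$ to $n^{-1}$, until the retraining error takes over. No exact procedure does better.

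Algorithm 1 establishes a statistical limit, and we do not claim that it is computationally efficient. Its guarantee averages over a subsample that is kept secret. The lower bound assumes a fixed cap on the subsample size and does not cover a bound on the expected size. Our hard designs are supported on coordinate vectors, so the sharp dependence on $p$ for Gaussian-like designs remains open.

# Supplementary Material

## A Standard tools

**(T1) Bernstein–Walsh.** Let $g$ be a univariate polynomial of degree at most $d$ with values in a complex normed space. If $\|g\|\le1$ on $[-1,1]$, then $\|g(z)\|\le(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$ for $z\in\mathbb C$. If $\|g\|\le1$ on the unit disc, then $\|g(z)\|\le\max(1,|z|)^d$.

**(T2) Pinelis (1994).** Independent centered vectors $d_i$ in a Hilbert space with $\|d_i\|\le b_i$ satisfy $\mathbb P(\|\sum d_i\|\ge t)\le2\exp\{-t^2/(2\sum b_i^2)\}$.

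**(T3) Matrix Chernoff (Tropp, 2012).** Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $2/m$. If its mean has spectrum in $[1/2,3]$, then its spectrum lies in $[1/4,4]$ with probability at least $1-2pe^{-cm}$.

**(T4) Golden–Thompson.** For Hermitian $Y,Y'$, we have $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$.

**(T5) Auerbach.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## B Proofs of the upper bounds

Let $\|f\|_*$ be the supremum of $|f|$ on $\{\theta\in\mathbb C^p:\|\theta-\hat\theta_p\|\le64\Delta\}$. Define
$$
\mathbb B=\{v\in\mathbb R^p:\|v-\hat\theta_p\|\le R/2\},\qquad f_v(\theta)=1-(v-\theta)^\top(v-\theta)/R^2 .
$$
The upper bounds rest on the next lemma, which is proved in Section B.3.

**Lemma B.1.** *Assume Conditions 1 and 2, and let $f$ have degree at most $2J$.*

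*(i) $\mathbb E\Lambda[f]=\pi_rf(\theta^{\rm rtr})$, where $\pi_r$ depends only on $\mathcal D_r$ and $|\pi_r-1|\le e^{-cJ}$.*

*(ii) For every sample, $|\Lambda[f]|\le4\|f\|_*$ and $\Lambda[1]\le1+2e^{-J}$.*

*(iii) For every sample and every $v\in\mathbb B$, $\Lambda[f_v^J]\ge-e^{-2J}$.*

### B.1 Proof of Theorem 3.1 and the upper bounds in Theorem 3.3

**Part 1. Kernel estimates.** For real $\|v\|\le\rho$, we claim
$$
0\le K_0(u,v)\le C^k,\qquad\int K_0(u,v)\,d\mu=1,\qquad\int\|\rho u'-v\|^2K_0(u,v)\,d\mu\le\frac{Cp^2}{k^2}. \tag{6}
$$
Under $\mu$, the angle $\phi$ to a fixed point has density proportional to $\sin^{p-1}\phi$. The unnormalized function defining $\kappa$ is at most $\min\{1,(\pi/(l\phi))^{2p+2}\}$. It is at least $(2/\pi)^{2p+2}$ for $\phi\le1/l$. Its integral against $\sin^{p-1}\phi$ is therefore at least $c^pl^{-p}$, and so $\kappa\le(Cl)^p\le C^k$ on $[-1,1]$.

Its integral against $\phi^2\sin^{p-1}\phi$ over $\phi>t/l$ is at most $\pi^{2p+2}l^{-p-2}t^{-p}$. Taking $t$ to be a large constant shows that the mean of $\phi^2$ under $\kappa\,d\mu$ is at most $C/l^2$. This proves (6). The normalization extends to all $v\in\mathbb C^p$ because it is a polynomial identity.

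The variable $\|Z\|^2/R^2$ has the ${\rm Beta}(p/2,J+1)$ law. Comparing the density of $Z$ on concentric balls also gives
$$
\mathbb E\|Z\|^2\le\frac{pR^2}{2J},\qquad \mathbb P(\|Z\|>R/4)\le8^p\Big(\frac{15/16}{63/64}\Big)^J\le e^{-J/25},\qquad c_*{\rm vol}(\mathbb B)\le(4/3)^J. \tag{7}
$$

**Part 2. Validity.** Define the polynomial
$$
K_+(u,\theta)=c_*\int_{\mathbb B}K_0(u,v)f_v(\theta)^J\,dv .
$$
For real $\theta$ with $\|\theta-\hat\theta_p\|\le R/4$, (6) and (7) give $|K-K_+|\le C^ke^{-J/25}$.

Now let $\theta$ be complex with $\|\theta-\hat\theta_p\|\le64\Delta$. Apply (T1) on the real segment of half-length $R/8$ centered at $\operatorname{Re}\theta$ in the direction $\operatorname{Im}\theta$. For large $C_R$ and small $c_k$, we obtain
$$
\|K(u,\cdot)-K_+(u,\cdot)\|_*\le C^ke^{-J/25}e^{1024J/C_R}\le e^{-J/50}. \tag{8}
$$
By Lemma B.1(iii), $\Lambda[K_+(u,\cdot)]\ge-C^k(4/3)^Je^{-2J}\ge-e^{-J}$. Together with (8) and Lemma B.1(ii), this yields $\Lambda[K(u,\cdot)]\ge-\eta$. Also $\int\Lambda[K(u,\cdot)]\,d\mu=\Lambda[1]\le1+\eta$. Thus $h\,d\mu$ is a sub-probability measure.

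**Part 3. Exactness and accuracy.** By Lemma B.1(i),
$$
\mathbb Eh(u)=\frac{\pi_rK(u,\theta^{\rm rtr})+\eta}{1+2\eta}.
$$
This function determines the output law and does not involve $\mathcal D_f$. All outputs have norm at most $\rho$. By (6) and (7), the mean squared distance to $\theta^{\rm rtr}$ is at most
$$
C(pR^2/J+p^2/k^2+e^{-cJ})\lesssim p\Delta^2/m+p^2/m^2.
$$

If $\widehat\Sigma_r\succeq\lambda I/2$, then $\|\theta^{\rm rtr}-\theta_r\|\le(2/\lambda)\|N^{-1}\sum x(y-x^\top\theta_r)\|$. The summands are centered and have second moment at most $8p\lambda$. Hence passing from $\theta^{\rm rtr}$ to $\theta_r$ adds at most $Cp/(\lambda N)$ to the risk. This proves Theorem 3.1.

**Part 4. Positive tolerance.** On $\mathbb B$, put
$$
\tilde h(v)=c_*\frac{\Lambda[f_v^J]+e^{-2J}}{1+2\eta}\ge0.
$$
The argument for (8), with $K_0$ replaced by one, gives $\|c_*\int_{\mathbb B}f_v^J\,dv-1\|_*\le e^{-J/50}$. Lemma B.1(ii) and (7) then give $\int\tilde h\le1$. Draw the output from $\tilde h$, and return $\hat\theta_p$ with the remaining probability.

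By Lemma B.1(i), the output law dominates $\pi_r/(1+2\eta)$ times the law of $\theta^{\rm rtr}+Z$ restricted to $\mathbb B$. By (7), it is within $Ce^{-cJ}$ in total variation of the law of $\theta^{\rm rtr}+Z$. So the tolerance is at most $e^{-cm}$. The output is always within $R$ of $\theta^{\rm rtr}$, and its mean squared distance is at most $\mathbb E\|Z\|^2+CR^2e^{-cJ}\lesssim p\Delta^2/m$.

For tolerance one, put $\widetilde S=\sum_iX_i$. Return the ULS estimate $\theta(\widetilde S)$ if $\widetilde S\succeq I/4$, and $\hat\theta_p$ otherwise. With $b=\widehat S^{-1}\beta$, the error in the first case is $\widetilde S^{-1}(\widetilde S-\widehat S)b$, and
$$
\mathbb E\|(\widetilde S-\widehat S)b\|^2\le b^\top\widehat Sb/m\le 2\Delta^2/m.
$$
The second case has error at most $2\Delta$ and probability at most $e^{-cm}$, by (T3). ∎

### B.2 Bounds for polynomials of a reweighted sample

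Let $\epsilon=1/64$. Let $\Omega$ be the set of complex matrices within distance $\epsilon$ of a real symmetric matrix with spectrum in $[1/32,18]$. Write $\|F\|_\Omega=\sup_\Omega|F|$. For a matrix $E$ with singular values $\sigma_j$, put
$$
\Psi(E)=\sum_j(\sigma_j-\epsilon/2)_+.
$$

Let $\mathcal F$ be the space of polynomials in a complex $p\times p$ matrix that have total degree at most $pL$, and degree at most $L$ along every line with a rank-one direction. For $F\in\mathcal F$ and any matrices $S,E$,
$$
|F(S+E)|\le e^{L\Psi(E)/\epsilon}\sup_{\|E'\|\le\epsilon}|F(S+E')|. \tag{9}
$$
To see this, take a singular value decomposition $E=\sum\sigma_ju_jv_j^*$. The polynomial $F(S+\sum t_ju_jv_j^*)$ has degree at most $L$ in each $t_j$. Applying the disc form of (T1) in each variable gives the factor $\prod_j\max(1,\sigma_j/\epsilon)^L\le e^{L\Psi(E)/\epsilon}$.

**Lemma B.2.** *Fix real positive semidefinite matrices $X_i$ of rank at most one and norm at most $1/m$. Let $(\omega_i,a_i)$ be independent pairs with $\omega_i\in\mathbb C$, $\mathbb E\omega_i=0$, $|\omega_i|\le24$, $0\le a_i\le8$ and $\mathbb Ea_i\ge1/2$. For an absolute constant $c_1>0$ and $m\ge C_0p$,*
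$$
\mathbb E\Big[e^{c_1m\Psi(\sum\omega_iX_i)}\,\mathbf 1\big\{\|\textstyle\sum a_iX_i\|\le18\big\}\Big]\le2 .
$$

*Proof.* Put $E=\sum\omega_iX_i$. The triangle inequality for Ky Fan norms gives
$$
\Psi(E)\le\sum_Y\operatorname{tr}(Y-\epsilon I/4)_+,
$$
where $Y$ runs over $\pm\operatorname{Re}E$ and $\pm\operatorname{Im}E$.

Fix one such $Y=\sum y_iX_i$ and put $\xi_i=y_i-\epsilon a_i/144$. On the stated event,
$$
Y-\epsilon I/4\preceq\sum\xi_iX_i-\epsilon I/8 .
$$
The $\xi_i$ are bounded and have mean at most $-\epsilon/288$. Hence $\mathbb Ee^{t\xi_i}\le1$ for $0\le t\le t_0$, where $t_0>0$ is absolute.

For a symmetric matrix $H$, let $\widetilde H$ be the operator it induces, as a derivation, on the exterior algebra of $\mathbb R^p$. This operator is linear in $H$, and its eigenvalues are the subset sums of those of $H$. Therefore
$$
e^{\operatorname{tr}H_+}\le\det(I+e^H)=\operatorname{tr}e^{\widetilde H}.
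$$
Since $X_i$ has rank at most one, the eigenvalues of $\widetilde X_i$ are $0$ and $\|X_i\|$. Thus $\mathbb E\exp(t_0m\xi_i\widetilde X_i)\preceq I$.

Take $H=t_0m(\sum\xi_iX_i-\epsilon I/8)$. Remove the independent terms one at a time with (T4), as in Ahlswede and Winter (2002). This gives
$$
\mathbb Ee^{\operatorname{tr}H_+}\le(1+e^{-t_0m\epsilon/8})^p\le2 .
$$
Hölder's inequality over the four choices of $Y$ completes the proof, with $c_1=t_0/4$. ∎

Let $B=2\sum(1-\alpha_i)X_i$. Let $\mathcal B$ be the event that $\|B-A\|\le1/8$ and $1/2\le V\le2$.

**Lemma B.3.** *For every sample and every $F\in\mathcal F$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal A}|F(VB_w)|\big]\le2\|F\|_\Omega,\qquad 
\mathbb E\big[\mathbf 1_{\mathcal A\setminus\mathcal B}|F(VB_w)|\big]\le2e^{-c_2m}\|F\|_\Omega,
$$
*where $c_2>0$ does not depend on $c_J$.*

*Proof.* Put $E=2(B_w-A)$. We claim that on $\mathcal A$,
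$$
|F(VB_w)|\le\|F\|_\Omega\,\chi(V)\,e^{L\Psi(E)/\epsilon},
$$
where $\chi(V)=1$ for $V\in[1/2,2]$ and $\chi(V)=\{C(1+V)\}^{pL}$ otherwise.

For $V\in[1/2,2]$, this is (9) centered at $VA$. For other $V$, note that $t(A+E')\in\Omega$ when $t\in[1/2,1]$ and $\|E'\|\le\epsilon$. By (T1), $|F(V(A+E'))|\le\chi(V)\|F\|_\Omega$. Now apply (9) to $F(V\,\cdot)$ centered at $A$.

Binomial and gamma tail bounds give $\mathbb P(V\notin[1/2,2])\le e^{-cn}$. Also,
$$
\mathbb E[\Gamma^{-j}\mid n']=\frac{(n'-j)!}{n'!}\qquad(j\le n'). \tag{10}
$$
Hence $\mathbb E[V^j\mid n']\le4^j$ when $n'\ge n/4$ and $j\le n/8$. Since $pL\le C_Lc_Jn/8$, Cauchy–Schwarz gives, for small $c_J$,
$$
\mathbb E[\mathbf 1_{\mathcal A}\chi(V)^4]\le1+C^{pL}e^{-cn}\le2.
$$

Apply Lemma B.2 with $\omega_i=4\{(1-\alpha_i)w_i-\alpha_i\}$ and $a_i=2\alpha_i$. For small $c_J$, it gives $\mathbb E[\mathbf 1_{\mathcal A}e^{4L\Psi(E)/\epsilon}]\le2$. Therefore
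$$
\mathbb E[\mathbf 1_{\mathcal A}|F(VB_w)|^2]\le2\|F\|_\Omega^2.
$$
Lemma B.2 with $\omega_i=2(1-2\alpha_i)$, Markov's inequality and the tail bound for $V$ give $\mathbb P(\mathcal A\setminus\mathcal B)\le e^{-2c_2m}$. Both assertions follow by Cauchy–Schwarz. ∎

### B.3 Proof of Lemma B.1

**Preliminaries.** Every eigenvalue $s$ of a matrix in $\Omega$ satisfies $|1-s/10|\le1-c_0$, with $c_0=1/640$. The sum defining $Q$ truncates the power series of $(s/10)^{-2J}$. For large $C_L$, it follows that
$$
|Q(s)-1|\le2^{2J}\Big(\frac2{c_0}\Big)^{2J}\Big(\frac{1-c_0}{1-c_0/2}\Big)^{L-2J}\le e^{-2J}.
$$
Hence $\|q-1\|_\Omega\le e^{-J}$.

Every minor of $S$ is affine along rank-one lines. Factoring $Q$ writes $f^\#$ as a product of $L-2J$ factors $\det(S-zI)$ and a homogeneous polynomial of degree $2J$ in $(\det S,{\rm adj}(S)\beta)$. Thus $f^\#\in\mathcal F$. On $\Omega$ we have $\|S^{-1}\|\le64$, and so $\|f^\#\|_\Omega\le2\|f\|_*$.

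**Parts (i) and (ii).** Fix $\alpha$ with $n'\ge n/4$, so that $n'\ge pL$. Note that
$$
VB_w=\Gamma^{-1}\sum_{\alpha_i=0}w_i\,x_ix_i^\top/\lambda.
$$
Expand a homogeneous part of $f^\#$ of degree $j$ as a multilinear form. By (3), averaging over $w$ keeps only terms with distinct indices. By (10), averaging over $\Gamma$ divides by the number of these terms.

Summing over $j$, we obtain a U-statistic with mean $f^\#(\widehat S)$. It uses only records with $\alpha_i=0$, so it is independent of $\mathcal A$ given $\alpha$. By (2), part (i) holds with $\pi_r=\mathbb P(\mathcal A)q(\widehat S)$, where the probability includes the sample. The bound on $\pi_r$ follows from (T3) and a binomial tail bound.

Part (ii) follows from Lemma B.3 applied to $f^\#$ and to $q-1$.

**Part (iii).** Put $F=(f_v^J)^\#$. If $\|\theta-\hat\theta_p\|\le64\Delta$ and $C_R\ge640$, then $|f_v(\theta)-1|\le1/2$. On this complex ball $\log f_v$ is analytic, with gradient at most $C/R$ and Hessian at most $C/R^2$.

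By Lemma B.3, the event $\mathcal A\setminus\mathcal B$ contributes at most $4\cdot2^Je^{-c_2m}\le e^{-2J}$ to (4) in absolute value. It remains to show that $\mathbb E_wF(VB_w)>0$ on $\mathcal A\cap\mathcal B$.

Fix such $\alpha$ and $\Gamma$. For the indices with $\alpha_i=0$, put $Y_i=2VX_i$ and $S(w)=\sum w_iY_i$. If all $w_i$ are real and lie in $[1/2,2]$, then $S(w)$ has spectrum in $[1/32,18]$. Define $H(S)=J\log f_v(\theta(S))$ on $\Omega$. Then $|H|\le J$, and for small $c_J$,
$$
|\partial_{w_i}H(S(w))|\le CJ/m\le1/4
$$
on this real box.

*Removing the linear part of $H$.* Minimize $H(S(w))+\sum(w_i-\log w_i)$ over the box. The derivative of $t-\log t$ equals $-1$ at $1/2$ and $1/2$ at $2$. So a minimizer $\bar w$ is interior, and
$$
b_i:=\partial_{w_i}H(S(\bar w))=1/\bar w_i-1 .
$$
By (3), $\mathbb Eg(w_i)=g(0)+g'(0)$ for every entire $g$. Since $1-b_i\bar w_i=\bar w_i$, this gives
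$$
\mathbb E\big[g(\bar w_iw_i)e^{-b_i\bar w_i(w_i-1)}\big]=\bar w_ie^{b_i\bar w_i}\,\mathbb Eg(w_i).
$$
Put $\bar S=S(\bar w)$ and $E=\sum\bar w_i(w_i-1)Y_i$. Applying the last identity in each variable shows that $\mathbb E_wF(S(w))$ is a positive multiple of
$$
\mathbb E\big[F(\bar S+E)\exp\{-H(\bar S)-DH(\bar S)[E]\}\big]. \tag{11}
$$
We show that this real number is within $1/2$ of one.

*Large $E$.* We always have $\|E\|\le3\|\bar S\|\le54$, so the exponential in (11) has modulus at most $e^{CJ}$. By (9), the integrand has modulus at most $e^{CJ+L\Psi(E)/\epsilon}$.

Apply Lemma B.2 with $\omega_i=2V\bar w_i(w_i-1)$ and $a_i=2V\bar w_i$. If $\|E\|>\epsilon$, then $\Psi(E)\ge\epsilon/2$. For small $c_J$, both the probability of this event and its contribution to (11) are at most $2e^{CJ-c_1m\epsilon/4}\le1/10$.

*Small $E$.* On $\|E\|\le\epsilon$, the integrand equals $q(\bar S+E)e^r$, where
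$$
r=H(\bar S+E)-H(\bar S)-DH(\bar S)[E].
$$
With $d=\bar S^{-1}\beta$,
$$
\theta(\bar S+E)-\theta(\bar S)=(\bar S+E)^{-1}Ed=\bar S^{-1}Ed-\bar S^{-1}E(\bar S+E)^{-1}Ed .
$$
Put $u_1=d/R$ and $u_2=R\bar S^{-1}\nabla\log f_v(\theta(\bar S))$. These are fixed real vectors of bounded norm. Taylor's formula and $E^\top=E$ give
$$
|r|\le CJ(\|Eu_1\|^2+\|Eu_2\|^2).
$$

Each $Eu_j$ is a sum of independent centered vectors. The squares of their norm bounds sum to at most
$$
9\sum_i\bar w_i^2\|Y_iu_j\|^2\le (C/m)\,u_j^\top\bar Su_j\le C/m.
$$
By (T2), $\mathbb P(|r|>t,\ \|E\|\le\epsilon)\le4e^{-cmt/J}$. For small $c_J$, it follows that $\mathbb E[|e^r-1|\mathbf 1\{\|E\|\le\epsilon\}]\le1/10$. Since $\|q-1\|_\Omega\le e^{-J}$, expression (11) is within $1/2$ of one. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3.2 and the lower bounds in Theorem 3.3

**Preliminaries.** Let $\|t\|\le1/2$ and $\|\beta\|\le\Delta/6$. Put $g=\lambda N\beta/N_f$, so that $\|g\|\le1/2$. Let $\mathcal D_f(t,\beta)$ consist of $N_f$ copies of the record
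$$
x=g/\|g\|,\qquad y=x^\top t+\|g\|.
$$
If $\beta=0$, use the record $(0,0)$ and call the request *blank*.

Suppose $\widehat\Sigma_r$ satisfies Condition 1 and
$$
\widehat\Sigma_rt-\widehat M_r=\lambda\beta. \tag{12}
$$
Then $(\mathcal D_r,\mathcal D_f(t,\beta))$ is admissible, and its pre-trained estimator is $t$.

For $\|\theta\|\le1$, define $P_\theta\in\mathcal P$ as follows. With probability $3\lambda/2$ for each $j$, take $x=e_j$ and $y\in\{\pm1\}$ with mean $\theta_j$. Otherwise take $(0,0)$.

Let $N_j$ be the number of remaining records with $x=e_j$. Let $\mathcal E$ be the event that all $N_j\in[\lambda N,2\lambda N]$ and $\|\theta^{\rm rtr}\|\le1/5$. Every distribution used below has $\|\theta_r\|\le1/10$. Since $\lambda N\ge m\ge C_0p$, Chernoff's and Markov's inequalities give $\mathbb P(\mathcal E)\ge0.99$ in each case.

**Part 1. The term $p/(\lambda N)$.** Use $P_\theta$ with $\theta_j=c\sigma_j/\sqrt{\lambda N}$ for uniform signs $\sigma_j$, and the blank request. For small $c$, Pinsker's inequality shows that flipping one sign changes the law of $\mathcal D_r$ by at most $0.1$ in total variation. Hence
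$$
\mathbb P(\sigma_j\hat\theta_j\le0,\ \mathcal E)\ge0.44\qquad\text{for each }j. \tag{13}
$$
Summing the resulting squared errors gives the bound, for every tolerance.

**Part 2. The terms involving $\Delta$.** Put $a=\Delta/24$ and $\zeta=c/\sqrt m$. For uniform signs $\sigma_j$, give mass $3\lambda/4$ to $(e_j,-a)$ and mass $(3\lambda/4)(1+\sigma_j\zeta)$ to $(e_j,a)$. Put the remaining mass at $(0,0)$. This distribution belongs to $\mathcal P$, and $\sigma_j\theta_{r,j}\ge a\zeta/3$.

Fix $j$, and let $N_j^-$ count the records $(e_j,-a)$. Let $t$ be $\theta^{\rm rtr}$ with its $j$th coordinate replaced by $a$, and let
$$
\beta=2aN_j^-e_j/(\lambda N).
$$
On $\mathcal E$, these satisfy (12), $\|t\|\le1/2$ and $\|\beta\|\le\Delta/6$.

The pair $(t,\beta)$ is a function of the masked dataset in which $(e_j,a)$ is replaced by $(0,0)$. Use a fixed default when it is undefined or out of range. The law of a masked record does not depend on $\sigma_j$. So flipping $\sigma_j$ affects the input only through the $n$ sampled records, and changes its law by at most $C\sqrt{n\lambda\zeta^2}\le0.1$.

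Thus (13) holds for coordinate $j$ under this request, which gives $\mathcal R(1)\gtrsim\Delta^2/m$. If the tolerance is at most $0.1$, the same event has probability at least $0.34$ under the blank request. This holds for every $j$, so summing gives $\mathcal R(\gamma)\gtrsim p\Delta^2/m$. Theorem 3.3 is now proved.

**Part 3. The term $p^2/m^2$.** We use the following lemma, proved in Section C.2.

**Lemma C.1.** *Assume the conditions of Theorem 3.2. Fix an exact procedure and counts $N_j\in[\lambda N,2\lambda N]$. There is a polynomial $\Pi$ on $\mathbb R^p$ of degree at most $Cm$, with signed measures as coefficients, that has the following property. For every dataset supported on $\{(e_j,\pm1)\}_j\cup\{(0,0)\}$ with these counts and $\|\theta^{\rm rtr}\|\le1/5$, the output law is within $0.1$ of $\Pi(\theta^{\rm rtr})$ in $\|\cdot\|_1$.*

The coefficients of $\Pi$ span a space of dimension $D\le(Cm/p)^p$. Take a basis $\nu_1,\dots,\nu_D$ as in (T5), and put $\bar\nu=\sum|\nu_i|$. This measure has mass $D$ and depends only on the counts. For a dataset as in the lemma, $\|\Pi(\theta^{\rm rtr})\|_1\le1.1$. Its output therefore falls in a set $O$ with probability at most $0.1+1.1\bar\nu(O)$.

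Draw $\theta_r$ uniformly from the ball of radius $1/10$, and then draw $\mathcal D_r\sim P_{\theta_r}^N$. The counts are independent of $\theta_r$. Under the blank request, Fubini's theorem gives
$$
\mathbb P(\|\hat\theta-\theta_r\|\le r,\ \mathcal E)\le0.1+1.1\,(Cm/p)^p(10r)^p .
$$
For $r=cp/m$, the right side is at most $1/4$. Hence $\mathcal R(0)\ge r^2/2$. Together with Parts 1 and 2, this proves Theorem 3.2. ∎

### C.2 Proof of Lemma C.1

The proof makes the picture in Section 2.2 precise for a fixed, finite $N$. It assumes no regularity of the procedure in $\hat\theta_p$ or $\mathcal D_f$.

**Step 1. Polynomial extension for a fixed input.** Let $U_{t,\beta}(z_1,\dots,z_n)$ be the law of the output on input $t$, $\mathcal D_f(t,\beta)$ and subsample $z_1,\dots,z_n$. For a finitely supported complex measure $\nu$ on $\mathcal Z$, define
$$
\mathcal U_{t,\beta}(\nu)=\sum_{z_1,\dots,z_n}\ \prod_{i=1}^n\frac{\nu\{z_i\}-\#\{i'<i:z_{i'}=z_i\}}{N-i+1}\ U_{t,\beta}(z_1,\dots,z_n).
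$$
This is a polynomial of degree at most $n$ in $\nu$. It equals the output law when $\nu$ is the counting measure of a dataset satisfying (12). Summing over $z_n,\dots,z_1$ in turn gives
$$
\|\mathcal U_{t,\beta}(\nu)\|_1\le\Big(\frac{\|\nu\|_1+n}{N-n}\Big)^n. \tag{14}
$$

Put $S_0={\rm diag}(N_1,\dots,N_p)$ and $N_0=N-\sum_jN_j\ge3N/4$. Given $v$ with $1/2\le\|v\|<1$, define
$$
\nu(\theta,\xi)=\sum_{j=1}^p\frac{N_j}2\big\{(1+\theta_j)\delta_{(e_j,1)}+(1-\theta_j)\delta_{(e_j,-1)}\big\}+\xi\,\delta_{(v,0)}+(N_0-\xi)\,\delta_{(0,0)} .
$$
For this measure, (12) reads
$$
(S_0+\xi vv^\top)t-S_0\theta=\lambda N\beta. \tag{15}
$$

**Step 2. Exactness extends to fractional datasets.** Let $\theta\in\mathbb Q^p$ with $\|\theta\|\le1/2$. Let $\xi$ be zero or a rational number in $[2n,N_0-2n]$, and suppose $S_0+\xi vv^\top\preceq3\lambda NI$. We claim that $\mathcal U_{t,\beta}(\nu(\theta,\xi))$ is the same for all solutions of (15) with $\|t\|\le1/2$ and $\|\beta\|\le\Delta/6$.

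Consider $p+1$ groups of records with marks $h\in\{0,1/r,\dots,1\}$. Group $j\ge1$ has records $(e_j,2h-1)$, and group $0$ has records $(\sqrt h\,v,0)$. If $\xi=0$, allow only the mark zero in group $0$. Put $s_j=N_j(1+\theta_j)/2$ and $s_0=\xi$, and choose $r$ to be a common denominator of these numbers. Since $n\le\lambda N/8$, we have $2n\le s_j\le N_j-2n$ for $j\ge1$.

Let $\mathcal V$ be the affine space of real measures on these records in which group $j$ has mass $N_j$ and total mark $s_j$. It contains $\nu(\theta,\xi)$. Every nonnegative integer point of $\mathcal V$ is a dataset with Gram matrix $S_0+\xi vv^\top$ and cross moment $S_0\theta$. Given two solutions of (15), exactness shows that $F=\mathcal U_{t,\beta}-\mathcal U_{t',\beta'}$ vanishes at all these points.

The directions of $\mathcal V$ are spanned by the within-group moves
$$
\delta_{i/r}+\delta_0-\delta_{(i-1)/r}-\delta_{1/r},\qquad2\le i\le r .
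$$
Suppose $F$ is nonzero on $\mathcal V$, with degree $d\le n$. Then some $d$-fold mixed difference of $F$ along these moves is a nonzero constant.

The $d$ moves remove at most $2n$ records in total. There is a dataset in $\mathcal V$ containing all of these records, with multiplicity. Indeed, the bounds $2n\le s_j\le N_j-2n$ allow the other marks to make up each total. Applying any subset of the moves to this dataset gives another dataset in $\mathcal V$. The mixed difference is therefore zero, a contradiction.

This proves the claim. Write $G(\theta,\xi)$ for the common value whenever a solution exists. The value $G(\theta):=G(\theta,0)$ does not depend on $v$. For a dataset as in the lemma, $G(\theta^{\rm rtr})$ is its output law.

**Step 3. $G$ is a polynomial.** We use an elementary fact twice. Suppose a function on the rational points of an open box is a polynomial of bounded degree in each variable separately. Then it is a polynomial, by Lagrange interpolation. On a connected open set, such local polynomials agree on overlaps and so coincide.

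Let $\mathcal K=\{\theta:\theta^\top S_0\theta<\lambda N/9\}$. This ellipsoid contains the closed ball of radius $1/5$ and lies in the ball of radius $1/3$. Any rational line meeting $\mathcal K$ can be written as $\theta_0+ad$, with $\theta_0,d\in\mathbb Q^p$ and $\theta_0^\top S_0d=0$. It meets $\mathcal K$ in an interval $|a|<a_0$.

Choose $v$ to be a rational multiple of $S_0d$ with $1/2\le\|v\|<1$. Put
$$
\tau=v^\top S_0^{-1}v\in\Big[\frac1{8\lambda N},\frac1{\lambda N}\Big],\qquad\theta=\theta_0+sd,\qquad\xi=\frac{w-1}\tau,\qquad t=\theta_0+ad .
$$
Since $v^\top\theta_0=0$ and $vv^\top d=\tau S_0d$, equation (15) becomes
$$
\lambda N\beta=(aw-s)S_0d. \tag{16}
$$

Consider the convex region $\mathcal O=\{(s,w):5/4<w<3/2,\ |s|<a_0w\}$. On it we have
$$
\|\theta\|\le\tfrac12,\qquad 2n\le\lambda N/4<\xi<4\lambda N\le N_0-2n,\qquad S_0+\xi vv^\top\preceq wS_0\preceq3\lambda NI .
$$
Moreover, $a=s/w$ solves (16) with $\beta=0$. Thus Step 2 defines $g(s,w)=G(\theta,\xi)$ at all rational points of $\mathcal O$.

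Put $b_0=\lambda N\Delta/(6\|S_0d\|)>0$. By (16), the input $(t,\beta)$ can be held fixed along each line $aw-s=b$ with $|a|<a_0$ and $|b|<b_0$. So $g$ has degree at most $n$ on each such line.

Near any $(s_*,w_*)\in\mathcal O$, choose distinct rationals $a_1,a_2$ close to $s_*/w_*$. Then $g$ is separately polynomial in the local coordinates $(a_1w-s,\ a_2w-s)$. Hence $g$ extends to a single polynomial of degree at most $2n$, which we also denote by $g$.

For rational $|a|<a_0$, the identity
$$
g(aw,w)=\mathcal U_{\theta_0+ad,\,0}\big(\nu(\theta_0+awd,\ (w-1)/\tau)\big) \tag{17}
$$
holds for rational $w\in(5/4,3/2)$, and therefore for all $w\in\mathbb C$. At $w=1$, it gives $g(a,1)=G(\theta_0+ad)$.

Thus $G$ has degree at most $2n$ on every rational line in $\mathcal K$. It follows that $G$ agrees with one polynomial on $\mathcal K\cap\mathbb Q^p$. We keep the name $G$ for this polynomial.

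**Step 4. Reducing the degree to order $m$.** Take $\theta_0=0$ and a nonzero rational $d$ with $\|d\|\le1/5$, so that $a_0>1$. For complex $z$,
$$
\tfrac12(|1+z|+|1-z|)\le\sqrt{1+|z|^2}\le1+|z|^2/2.
$$
Hence, for $a\in[-1,1]$ and complex $|w|\le10$, the measure in (17) satisfies
$$
\|\nu\|_1\le N+\tfrac12\sum_jN_j|awd_j|^2+2|w-1|/\tau\le N+180\lambda N .
$$
By (14) and $n\le\lambda N/8$, we get $\|g(aw,w)\|_1\le e^{Cm}$. This holds first for rational $a$, and then for all $a\in[-1,1]$ by continuity.

Let $g_i$ be the homogeneous part of $g$ of degree $i$. Cauchy's estimate in $w$ gives $\|g_i(a,1)\|_1\le e^{Cm}10^{-i}$ on $[-1,1]$. The polynomial $g_i(\cdot,1)$ has degree at most $i$, so (T1) bounds it by $e^{Cm}2^{-i}$ on the complex disc $|a|\le2$. Summing over $i$,
$$
\|G(ad)\|_1=\|g(a,1)\|_1\le2e^{Cm}\qquad(a\in\mathbb C,\ |a|\le2).
$$

Let $G_i$ be the homogeneous part of $G$ of degree $i$. Cauchy's estimate in $a$ now gives $\|G_i(d)\|_1\le2e^{Cm}2^{-i}$ for all rational $\|d\|\le1/5$. For a large enough absolute constant $C'$, the polynomial $\Pi=\sum_{i\le C'm}G_i$ is within $0.1$ of $G$ at all these points. The retrained estimates in the lemma are rational, so the proof is complete. ∎
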